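# Do the Prices of Curvature and Robustness Multiply? Sharp Thresholds for Robust Submodular Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimizing the maximum of $l$ monotone submodular costs of curvature at most $\kappa$. Curvature alone costs a factor $\rho=1/(1-\kappa)$, and robustness alone costs about $\ln l/\ln\ln l$ over a matroid. The known curvature-based guarantees are the product of these prices, while the known lower bounds give only their maximum. We determine how the two combine.

For matroid, spanning tree, cardinality and covering constraints, we give deterministic algorithms whose ratio is an explicit function $\Psi$. For $\rho$ polylogarithmic in $l$, we prove that this ratio is asymptotically optimal, including its constant. Over matroids the threshold is $(1+o(1))\ln l/\ln(\ln l/\rho)$ when $\rho\ll\ln l$, and $\rho+(\frac12+o(1))\ln l$ when $\rho\gg\ln l$. For set cover with $k$ points and $k$ costs of curvature at most $1/3$, it is $e\ln k$. For paths, cuts and perfect matchings, we show that the prices do multiply.

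## 1. Introduction

A function $f:2^V\to\mathbb R_+$ with $f(\emptyset)=0$ is *monotone submodular* if the gain $f(j\mid S)=f(S\cup j)-f(S)$ is non-negative and non-increasing in $S$. Given such functions $f_1,\dots,f_l$ and $g_1,\dots,g_k$, and a family $\mathcal C$ of feasible sets, Iyer (2019) studies, among others, the problems

$$\text{Robust-SubMin: }\min_{X\in\mathcal C}\max_{i\le l}f_i(X),\qquad \text{Robust-SCSC: }\min\Big\{\max_{i\le l}f_i(X): g_i(X)\ge c_i\text{ for all }i\le k\Big\}.$$

His majorization-minimization algorithm (MMin) replaces each $f_i$ by a modular upper bound and then solves a modular min-max problem. The first step loses up to $\rho=1/(1-\kappa)$, where $\kappa$ is the curvature. The second loses a factor depending on $l$, so the guarantee is a product. His hardness bounds are the maximum of a bound for one submodular cost and a bound for many modular costs.

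We ask whether a single instance can force an algorithm to pay both prices. The answer depends on the constraint, and for matroids it is neither the product nor the maximum.

### 1.1 Motivating Applications

**Cooperative costs.** In robust cooperative cuts and matchings, each $f_i$ is a sum of concave functions of cluster weights, and $i$ ranges over clusterings. Deeper discounts raise $\kappa$, and more clusterings raise $l$. Our hard costs for matroids and covering have this concave-over-modular form, with clusters allowed to overlap.

**Data selection and summarization.** Here one meets coverage requirements while keeping several complexity measures small. The single-criterion guarantees in Iyer (2019) are multiplied by $l$. We show that an additive $O(\log l)$ suffices.

### 1.2 Related Work

**Submodular costs.** Svitkina and Fleischer (2011), Goemans et al. (2009) and Goel et al. (2009) proved oracle lower bounds by hiding a cheap random set. Iyer, Jegelka and Bilmes (2013) and Iyer and Bilmes (2013) gave curvature-dependent bounds for a single cost.

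**Modular min-max optimization.** Chekuri, Vondrák and Zenklusen (2010) obtain $O(\log l/\log\log l)$ over matroids, and Harvey and Olver (2014) analyze such rounding through pessimistic estimators. Hardness of order $\log^{1-\epsilon}$ is known for paths, cuts, matchings, trees and partition matroids (Kasperski and Zieliński, 2009, 2011; Kasperski, Kurpisz and Zieliński, 2015). Chuzhoy et al. (2007) proved $\Omega(\log n/\log\log n)$ hardness for the related problem of directed congestion.

For paths, Li, Xu and Zhang (2024) obtain $O(\log n\log l)$ in quasi-polynomial time, and Carlson, Makarychev and Mosenzon (2026) prove nearly matching hardness. Taziki and Vakilian (2026) obtain $O(\log l)$ for connectivity augmentation.

**Techniques we build on.** Rounding bounds of the form "fractional cost plus $\log l$ times the largest item" are standard. Combined with the curvature inequality, they already give $O(\rho+\log l)$ over matroids. Our contribution is the exact function and the lower bounds.

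Our reduction follows the pattern of Feige's (1998) set cover reduction. Poisson limits also govern the multi-coverage thresholds of Barman et al. (2020). Our covering algorithm combines Wolsey's (1982) greedy with the exponential potential of Aspnes et al. (1997).

### 1.3 Our Contributions

Table 1 summarizes the results. The function $\Psi$ is defined in (1).

- **Matroids.** We achieve ratio $\Psi(\ln l,1)+\epsilon$, and prove matching hardness for partition matroids, trees and cardinality constraints (Theorems 2 and 6). Theorem 8 evaluates $\Psi$.
- **Paths, cuts and matchings.** In the value oracle model, the best ratio is $\rho$ times the best modular ratio, up to a factor $1+\epsilon$ (Theorem 5).
- **Covering.** The same $\Psi$ is the threshold for Robust-SCSC (Theorems 9 and 10).

| Constraint | Ratio via MMin | Our ratio | Our hardness |
|---|---|---|---|
| Matroid bases, trees | $O(\rho\log l/\log\log l)$ | $\Psi(\ln l,1)+\epsilon$ | $\Psi((1-\epsilon)\ln l,1)$ |
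| Cardinality | $O(\rho\log l/\log\log l)$ | $\Psi(\ln l,1)+\epsilon$ | $(1-\epsilon)\Psi(\ln l,1)$ |
| Covering $k$ points | $O(l\rho\log k)$ | $\Psi(\ln l,1+\ln k)+\epsilon$ | $(1-\epsilon)\Psi(\ln l,\ln k)$ |
| Paths, cuts, matchings | $\rho\times$ modular ratio | – | $(1-\epsilon)\rho\times$ modular hardness |

*Table 1: Approximation and hardness. The first three lower bounds take $\rho$ polylogarithmic in $l$, and the third takes $k$ and $l$ polynomially related.*

## 2. Preliminaries

Let $n=|V|$ and $F(X)=\max_i f_i(X)$, and let $X^*$ be an optimal solution, of value OPT. The number $l\ge2$ is part of the input. Graphs may have parallel edges. A randomized algorithm must attain its ratio with probability $2/3$. Our lower bounds exclude attaining a ratio for all large $l$. In them, $\kappa=\kappa(l)<1$ is any rational computable in time polynomial in $l$.

**Curvature.** A function $f$ has curvature at most $\kappa$ if $f(j\mid S)\ge(1-\kappa)f(j)$ whenever $j\notin S$. For integers $\mu\ge1$, put

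$$s_\mu=\frac1{\kappa+(1-\kappa)\mu}\le 1,\qquad K(\mu,\kappa)=\mu s_\mu=\rho(1-\kappa s_\mu)\le\rho .$$

This $K$ is the quantity in Iyer's bounds. A unit budget pays for $\mu$ fully discounted items of individual cost $s_\mu$.

**The threshold function.** Define

$$\Lambda(\theta)=\sup_{\mu\ge1}\mu\,(e^{\theta s_\mu}-1),\qquad \Psi(L,H)=\inf_{\theta>0}\frac{L+H\Lambda(\theta)}{\theta}.\tag{1}$$

Write $\Lambda_r\le\Lambda$ and $\Psi_r\le\Psi$ for the versions with $\mu\le r$. The infimum defining $\Psi_r$ is attained. The function $\Psi$ is non-decreasing in both arguments, and $\Psi(tL,tH)=t\Psi(L,H)$.

By convexity, $\Lambda_r(\theta)\le K(r,\kappa)(e^\theta-1)$. Taking $\theta=1$ gives

$$\Psi_r(L,H)\le L+2HK(r,\kappa),\qquad \Psi(L,H)\le L+2H\rho.\tag{2}$$

For $\mu>M$ we have $\mu(e^{\theta s_\mu}-1)\le\rho\,(e^{\theta s_M}-1)/s_M$. Since $\rho/K(M,\kappa)\le1+\rho/M$, it follows that

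$$\Lambda(\theta)\le(1+\rho/M)\,\Lambda_M(\theta).\tag{3}$$

**An exponential upper bound.** MMin uses the inequality $\sum_{j\in X}f(j)\le K(|X|,\kappa)f(X)$. This is the limit $\theta\to0$ of the following lemma.

**Lemma 1.** *If $f$ has curvature at most $\kappa$, $|X|=r$ and $f(X)\le1$, then $\sum_{j\in X}(e^{\theta f(j)}-1)\le\Lambda_r(\theta)$ for all $\theta>0$.*

*Proof.* Let $y_1\ge\dots\ge y_r$ be the singleton values, let $y_{r+1}=0$, and put $p_\mu=(y_\mu-y_{\mu+1})/s_\mu$. Adding the elements in this order gives

$$1\ge f(X)\ge\kappa y_1+(1-\kappa)\sum_jy_j=\sum_\mu p_\mu .$$

So $y=\sum_\mu p_\mu s_\mu\mathbf 1_{\{1,\dots,\mu\}}$ is a convex combination of $0$ and the vectors $s_\mu\mathbf 1_{\{1,\dots,\mu\}}$. The convex function $\sum_j(e^{\theta y_j}-1)$ is at most $\Lambda_r(\theta)$ at each of these points. ∎

**Pipage rounding.** Let $x$ lie in a matroid base polytope, and let $\Phi$ be concave along every direction $\mathbf e_j-\mathbf e_{j'}$. Given oracles for $\Phi$ and the matroid, a base $X$ with $\Phi(\mathbf 1_X)\le\Phi(x)$ can be found in deterministic polynomial time (Calinescu et al., 2011; Harvey and Olver, 2014, Theorem 3.2).

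**Label Cover.** An instance has vertex sets $U,W$, an alphabet $\Sigma$, and a distribution on edges $e=(u,w)$, each carrying a map $\pi_e:\Sigma\to\Sigma$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $w$. The *value* is the largest probability that a labeling satisfies a random edge.

For every constant $c$, it is NP-hard to distinguish value $1$ from value at most $(\ln N)^{-c}$ on instances of size $N$ (Dinur and Steurer, 2014, Corollary 1.4, building on Moshkovitz and Raz, 2010).

We may assume that the endpoint $u$ of a random edge is uniform on $U$. To arrange this, replace $u$ by $\deg(u)$ copies and send each of its edges to a random copy. The value is unchanged, and still $|U|,|W|,|\Sigma|\le N$.

## 3. Robust-SubMin

### 3.1 Hardness for Matroids, Trees and Cardinality Constraints

**Theorem 2.** *Fix $\epsilon\in(0,\frac12)$ and $b\ge1$, and suppose $\rho\le(\ln l)^b$. Consider randomized polynomial-time algorithms for Robust-SubMin with $l$ explicitly given costs of curvature at most $\kappa$.*

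1. *Over partition matroid bases or spanning trees, none has ratio $\Psi((1-\epsilon)\ln l,1)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *Under a cardinality lower bound, none has ratio $(1-\epsilon)\Psi(\ln l,1)$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$.*

Each cost will have one cluster for every label of a vertex $w$. A satisfying labeling meets only one cluster and receives the full discount. An inconsistent labeling meets the clusters independently, so its cost has a compound Poisson tail.

**Probes.** Given a Label Cover instance, let $V=U\times\Sigma$ and $X_u=\{\sigma:(u,\sigma)\in X\}$. Call $X$ a *transversal* if $|X_u|=1$ for all $u$. A *probe* of $(w,a)\in W\times\Sigma$ is the random set $S=\{u\}\times\pi_e^{-1}(a)$, where $e=(u,w)$ is a random edge conditioned on $w$. Put

$$q_{w,a}(X)=\Pr[X\cap S\ne\emptyset],\qquad \lambda_w(X)=\sum_aq_{w,a}(X)=\mathbb E\big[\,|\pi_e(X_u)|\;\big|\;w\big].$$

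**Random costs.** Let $p$ be a distribution on positive integers. Independently for each $a\in\Sigma$, draw $\mu_a\sim p$ and then $\mu_a$ independent probes $S_{a,1},\dots,S_{a,\mu_a}$ of $(w,a)$. With $d_a(X)=\sum_t|X\cap S_{a,t}|$, the resulting *$(w,p)$-cost* is

$$f(X)=\sum_{a\in\Sigma}s_{\mu_a}\big[\kappa\min\{d_a(X),1\}+(1-\kappa)d_a(X)\big].\tag{4}$$

Each bracket is monotone submodular. Its gains at $j$ lie between $(1-\kappa)d_a(j)$ and $d_a(j)$, so $f$ has curvature at most $\kappa$.

Suppose $X$ is the transversal of a satisfying labeling. Then $d_a(X)=\mu_a$ when $a$ is the label of $w$, and $d_a(X)=0$ otherwise. Hence $f(X)=1$.

Given an integer $B$, call $w$ *light* for $X$ if $q_{w,a}(X)\le B^{-8}$ for all $a$. Put $M=B^4$. Let $\mathcal P$ be the set of distributions on $\{1,\dots,M\}$ that have at most two support points and probabilities in $\frac1M\mathbb Z$. Then $|\mathcal P|\le M^3$.

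**Lemma 3.** *Fix $b'$ and let $L$ be sufficiently large. Suppose $H\ge\frac12$ and $\max\{L,\rho,H\}\le B\le L^{b'}$. There is $p\in\mathcal P$ such that, whenever $w$ is light for $X$ and $\lambda_w(X)\ge H$, a random $(w,p)$-cost satisfies*

$$\Pr\big[f(X)\ge\Psi(L-L^{2/3},H)+1\big]\ge\exp(-L-L^{2/3}).$$

*Proof.* **Choice of $p$.** Let $H'=(1-3/M)H$ and $z=\Psi_M(L,H')$, and let $\theta$ attain the infimum. By (2), $z\le3B^2$. The term $\mu=1$ gives $H'(e^\theta-1)/\theta\le z$, so $\theta=O(\ln B)$ and $\theta z=O(B^2\ln B)$.

The convex function $t\mapsto L+H'\Lambda_M(t)-zt$ is non-negative for $t>0$ and vanishes at $\theta$. So $z/H'$ is a subgradient of $\Lambda_M$ at $\theta$. It is therefore a convex combination of the derivatives of at most two terms attaining the maximum in $\Lambda_M(\theta)$. Let $p^*$ be the weights of this combination, and put

$$A=\sum_\mu p^*_\mu\,\mu(e^{\theta s_\mu}-1)=\Lambda_M(\theta),\qquad A_j=\sum_\mu p^*_\mu\,\mu s_\mu^{\,j}e^{\theta s_\mu}\quad(j=1,2).$$

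Then

$$H'A_1=z,\qquad \theta z=L+H'A.\tag{5}$$

Rounding the numbers $(M-2)p^*_\mu$ upwards yields $p\in\mathcal P$ with $p_\mu\ge(1-2/M)p^*_\mu$.

**An independent sum.** Write $q_a=q_{w,a}(X)$ and $x_a=q_aH'/\lambda_w(X)$. Then $\sum_ax_a=H'$ and $x_a\le(1-3/M)q_a$. The event that $\mu_a=\mu$ and $d_a(X)\ge1$ has probability

$$p_\mu\big(1-(1-q_a)^\mu\big)\ge p_\mu\,\mu q_a(1-Mq_a)\ge p^*_\mu\,\mu x_a .$$

On this event, the $a$-th term of (4) is at least $s_\mu$. So $f(X)$ stochastically dominates $Z=\sum_aY_a$. Here the $Y_a$ are independent, and $Y_a$ equals $s_\mu$ with probability $p^*_\mu\mu x_a$ and is zero otherwise.

**Change of measure.** Reweight the law of $(Y_a)$ by $e^{\theta Z}/\mathbb Ee^{\theta Z}$. This preserves independence. Since $\mathbb Ee^{\theta Y_a}=1+x_aA$, the new mean of $Z$ is $\tilde z=\sum_ax_aA_1/(1+x_aA)$. Its new variance is at most $\nu^2:=H'A_2$.

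By (5), $A\le4\theta z$, so $x_aA\cdot\theta z\le4B^{-8}(\theta z)^2\le1$ for every $a$. Using $1/(1+y)\ge1-y$, $\ln(1+y)\ge y-y^2$ and $H'A\le\theta z$, we get

$$\theta z-1\le\theta\tilde z\le\theta z,\qquad \ln\mathbb Ee^{\theta Z}\ge H'A-1.\tag{6}$$

For $t\ge0$ we have $t^2e^t\le(2+t)(te^t-e^t+1)$. Indeed, the difference $(t-2)e^t+t+2$ vanishes at $0$ and is non-decreasing. Applying this with $t=\theta s_\mu\le\theta$ gives

$$\theta^2\nu^2\le(2+\theta)H'(\theta A_1-A)=(2+\theta)L=O(L\ln L).$$

By Chebyshev's inequality, the event $|Z-\tilde z|\le2\nu$ has reweighted probability at least $3/4$. By (5) and (6), its original probability is at least

$$\tfrac34\,\mathbb E[e^{\theta Z}]\,e^{-\theta(\tilde z+2\nu)}\ge\tfrac34e^{-L-1-2\theta\nu}\ge\exp(-L-L^{2/3}).$$

Finally, (3) gives $H\Lambda(\theta)\le(1+O(B^{-3}))H'A\le H'A+1$. So on this event,

$$\theta Z\ge L+H\Lambda(\theta)-2-2\theta\nu\ge L-L^{2/3}+H\Lambda(\theta)+\theta .$$

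Dividing by $\theta$ proves the lemma. ∎

**Lemma 4.** *Take $\epsilon,b,\rho$ as in Theorem 2, and a Label Cover instance with $|U|,|W|,|\Sigma|\le N$, where $N$ is large. Let $l\ge N^{16/\epsilon}$, $B=\lceil(\ln l)^{b+1}\rceil$, $H\in[\frac12,B]$ and $\Gamma=\Psi((1-\epsilon)\ln l,H)$. In time polynomial in $l$ and the instance, one can sample $l$ costs of curvature at most $\kappa$ such that:*

1. *The transversal of a satisfying labeling has $F(X)=1$.*
2. *With probability $1-o(1)$, every $X$ with $F(X)<\Gamma+1$ has $\lambda_w(X)<H$ at every $w$ that is light for $X$.*
3. *Every $X$ with $F(X)<\Gamma+1$ has $|X_u|\le3B^2$ for all $u$. If the instance has value at most $B^{-13}$, then the endpoint $w$ of a random edge is light for such an $X$ with probability at least $1-3B^{-3}$.*

*Proof.* Include the modular costs $|X_u|$ for $u\in U$. For each $(w,p)\in W\times\mathcal P$, include $\lfloor(l-N)/(NM^3)\rfloor$ independent $(w,p)$-costs. Repeat a cost if necessary to reach $l$. Part 1 was checked after (4).

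For part 2, apply Lemma 3 with $L=(1-\epsilon/2)\ln l$. Fix a set $X$ having a light $w$ with $\lambda_w(X)\ge H$. Then

$$\Pr[F(X)<\Gamma+1]\le\exp\Big(-\frac{l}{2NM^3}\,e^{-L-L^{2/3}}\Big)\le\exp(-l^{\epsilon/4}/N)\le e^{-N^3}.$$

A union bound over the at most $2^{N^2}$ sets $X$ proves part 2.

For part 3, (2) gives $|X_u|\le F(X)<\Gamma+1\le3B^2$. Label each $u$ by a uniform element of $X_u$, or arbitrarily if $X_u$ is empty. Label each $w$ by an $a$ maximizing $q_{w,a}(X)$. This satisfies a random edge with probability at least $\mathbb E_w\max_aq_{w,a}(X)/(3B^2)$. Hence $\mathbb E_w\max_aq_{w,a}(X)\le3B^{-11}$, and Markov's inequality finishes the proof. ∎

We can now prove Theorem 2.

*Proof.* **Part 1.** Take $l=N^{\lceil16/\epsilon\rceil}$ and $H=1$. As $B$ is polylogarithmic in $N$, it is NP-hard to distinguish value $1$ from value at most $B^{-13}$. Let the feasible sets be the transversals. They are the bases of a partition matroid, and also the spanning trees of a chain of $|U|$ bundles of parallel edges.

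If the value is $1$, then $\mathrm{OPT}\le1$. Suppose the value is at most $B^{-13}$. A transversal has $\lambda_w(X)=1$ at every $w$. So parts 2 and 3 of Lemma 4 give $\mathrm{OPT}\ge\Gamma+1$ with probability $1-o(1)$. By (3), a one-dimensional search computes $\Gamma$ to within $1/4$. A $\Gamma$-approximation therefore distinguishes the two cases.

**Part 2.** A set with $|X|\ge|U|$ may contain many labels with the same projection. We prevent this with dummy coordinates, as in Khot's (2002) smooth Label Cover.

Start from an instance of size $N_0$ with soundness $(\ln N_0)^{-13(b+2)}$, and put $T=\lceil(4b+10)\epsilon^{-1}\ln\ln N_0\rceil$. The new left vertices are tuples $\mathbf u\in U^T$, with labels in $\Sigma^T$. To draw an edge, choose a uniform $i\le T$, an old edge $e=(u_i,w)$, and uniform remaining coordinates $\mathbf u_{-i}$. The right endpoint is $(i,\mathbf u_{-i},w)$. The projection applies $\pi_e$ to coordinate $i$ and keeps the other coordinates.

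Value $1$ is preserved. Conditioning on $(i,\mathbf u_{-i})$ shows that the value does not increase.

Apply Lemma 4 with $N=TN_0^T$, $l=N^{\lceil16/\epsilon\rceil}$ and $H=1-\epsilon$. Then $\Gamma=(1-\epsilon)\Psi(\ln l,1)$, and $B\le(\ln N_0)^{b+2}$ for large $N_0$. The constraint is $|X|\ge|U|^T$. Value $1$ again gives $\mathrm{OPT}\le1$.

In the other case, suppose a feasible $X$ has $F(X)<\Gamma+1$. For $S\subseteq\Sigma^T$, let $S_{-i}$ be its image after deleting coordinate $i$. The Loomis–Whitney inequality $\prod_i|S_{-i}|\ge|S|^{T-1}$ and AM–GM give $\mathbb E_i|S_{-i}|\ge|S|^{1-1/T}$. By the choice of $T$, this is at least $(1-\epsilon/2)|S|$ when $|S|\le3B^2$.

A projection in coordinate $i$ maps $X_{\mathbf u}$ onto at least $|(X_{\mathbf u})_{-i}|$ labels. Since $\mathbb E|X_{\mathbf u}|\ge1$, the mean of $\lambda(X)$ over right endpoints is at least $1-\epsilon/2$. Vertices that are not light contribute at most $3B^{-3}\cdot3B^2\le\epsilon/2$ to this mean. So some light vertex has $\lambda(X)\ge H$, which Lemma 4 excludes with probability $1-o(1)$. The reduction takes time $N_0^{O(\log\log N_0)}$. ∎

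### 3.2 Hardness for Paths, Cuts and Matchings

For these constraints, an edge can be replaced by a gadget that must be bought in many small pieces or not at all. The discount can then be hidden inside the gadget.

**Theorem 5.** *Let $\mathcal C$ be $s$-$t$ paths, $s$-$t$ cuts or bipartite perfect matchings. Fix $\epsilon>0$, and let $\rho\le l^{O(1)}$. Suppose Robust-SubMin with curvature at most $\kappa$ has a randomized polynomial-time $\alpha(l)$-approximation in the value oracle model. Then the modular problem has a randomized polynomial-time $(1+\epsilon)\alpha(l)/\rho$-approximation.*

*In particular, ratio $(1-\epsilon)\rho\ln l/\ln\ln l$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Conversely, MMin turns a modular ratio $\alpha_0$ into $\rho\alpha_0$. So its reduction to modular costs is optimal for these constraints. The proof uses the hidden-set function of Svitkina and Fleischer, in the curvature form of Iyer, Jegelka and Bilmes.

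*Proof.* Take a modular instance with costs $\omega_i$, optimum $\mathrm{OPT}_0$ and encoding length $\beta$. Put $M=\lceil\rho\beta/\epsilon\rceil$. Replace each edge $e$ by a gadget containing a set $E_e$ of $M^2$ edges, divided into $M$ *rows* of size $M$:

- For paths, each row is a bundle of parallel edges, and the rows are joined in series.
- For cuts, each row is a path, and the rows are joined in parallel.
- For matchings, take a path of $2M-1$ steps. Its odd steps are rows of parallel edges, and its even steps are single edges of cost zero. A perfect matching uses either one edge of every row, or all the even steps.

A feasible set of the original instance lifts to the new one, using any choice of one edge per row in each of its gadgets. Conversely, a new feasible set $X$ yields an original feasible set, consisting of those $e$ for which $X$ meets every row of $E_e$.

Let $R_e$ contain one independent uniform edge from each row of $E_e$. For $Y\subseteq E_e$, define

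$$h^0(Y)=\frac{\kappa\min\{|Y|,M\}+(1-\kappa)|Y|}{M},\qquad h^R(Y)=\frac{\kappa\min\{|Y|,M,\beta+|Y\setminus R_e|\}+(1-\kappa)|Y|}{M}.$$

Both minima are matroid rank functions. So $f_i^0(X)=\sum_e\omega_i(e)h^0(X\cap E_e)$ and the analogous $f_i^R$ are monotone submodular, with curvature at most $\kappa$. Since $h^R(R_e)\le(1+\epsilon)/\rho$, the optimum for $f^R$ is at most $(1+\epsilon)\mathrm{OPT}_0/\rho$.

If $h^R(Y)\ne h^0(Y)$, then $|Y|<2M$ and $|Y\cap R_e|>\beta$. For fixed $Y$, this has probability at most $\binom{2M}{\beta}M^{-\beta}\le2^\beta/\beta!$.

Run the algorithm on $f^0$, and count its output $X$ as a query. There are $\beta^{O(1)}$ queries, all independent of $R$. So with probability $1-o(1)$, the functions $f^0$ and $f^R$ agree on all of them, and the run is also a run on $f^R$. Hence, with probability $2/3-o(1)$,

$$\max_if_i^0(X)\le(1+\epsilon)\,\alpha(l)\,\mathrm{OPT}_0/\rho .$$

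Since $h^0(Y)\ge1$ when $Y$ meets every row, the original solution obtained from $X$ costs at most this much. Repetition restores success probability $2/3$.

For the last claim, transversals can be encoded as paths through bundles in series, minimal cuts of parallel paths, or perfect matchings of disjoint bundles. Apply Theorem 2 with $\kappa=0$, and evaluate $\Psi$ by Theorem 8(2). ∎

### 3.3 Continuous Relaxation Algorithm

**Theorem 6.** *Over the bases of a matroid of rank $r$, Robust-SubMin has a deterministic $(\Psi_r(\ln l,1)+\epsilon)$-approximation. It runs in time polynomial in the input and $1/\epsilon$, and need not know $\kappa$.*

The algorithm exponentiates the singleton costs before relaxing. For $t>0$, put

$$a_{ij}=e^{tf_i(j)}-1,\qquad D_t=\max_i\sum_{j\in X^*}a_{ij}.$$

The next lemma handles the choice of $t$, both here and for covering constraints.

**Lemma 7.** *Let $H\ge1$. Suppose that for each $t$ we can efficiently find a feasible $X_t$ with $tF(X_t)\le\ln l+HD_t$. Then we can achieve ratio $\Psi_r(\ln l,H)+\epsilon$, where $r=|X^*|$.*

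*Proof.* Find the least $\tau\ge0$ such that $\{j:F(j)\le\tau\}$ contains a feasible set, and keep such a set as a candidate. Its cost is at most $n\tau$, and $\tau\le\mathrm{OPT}\le n\tau$. So we may assume $\tau>0$ and $\Psi_r:=\Psi_r(\ln l,H)<n$. Delete all $j$ with $F(j)>n\tau$. None of them lies in $X^*$.

Let $\theta$ attain $\Psi_r$. Both $(\ln l)/\theta$ and $(e^\theta-1)/\theta$ are less than $n$, so $\theta\in[\frac1{2n},2n]$. Try all $t$ in a geometric grid of ratio $1+\epsilon/n$ covering $[1/(2n^2\tau),2n/\tau]$, and return the best candidate.

One grid point has $\theta/(1+\epsilon/n)\le t\cdot\mathrm{OPT}\le\theta$. For this $t$, Lemma 1 applied to $f_i/\mathrm{OPT}$ gives $D_t\le\Lambda_r(\theta)$. Hence

$$F(X_t)\le(1+\epsilon/n)\Psi_r\,\mathrm{OPT}\le(\Psi_r+\epsilon)\,\mathrm{OPT}.$$

All exponents $tf_i(j)$ are $O(n^2)$. So polynomial precision suffices, with the error absorbed into $\epsilon$. ∎

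*Proof of Theorem 6.* Find $x$ in the base polytope minimizing $\max_i\sum_ja_{ij}x_j$. This linear program has value at most $D_t$. Let $\Phi(x)=\sum_i\prod_j(1+a_{ij}x_j)$. Along a direction $\mathbf e_j-\mathbf e_{j'}$, each product is a quadratic with non-positive leading coefficient. So pipage rounding gives a base $X$ with $\Phi(\mathbf 1_X)\le\Phi(x)$. By subadditivity,

$$e^{tF(X)}\le\sum_i\prod_{j\in X}e^{tf_i(j)}=\Phi(\mathbf 1_X)\le\Phi(x)\le l\,e^{D_t}.$$

Apply Lemma 7 with $H=1$. ∎

### 3.4 Analysis of the Bounds

**Theorem 8.** *The function $\Psi$ satisfies the following, where the asymptotics are for $L\to\infty$.*

1. *If $\kappa>0$, then $\rho H\le\Psi(L,H)\le\rho H+L/(2\kappa)$.*
2. *If $\rho=o(L)$, then $\Psi(L,1)=(1+o(1))\,L/\ln(L/\rho)$.*
3. *If $L=o(\rho)$, then $\Psi(L,1)=\rho+(\frac12+o(1))L$.*
4. *If $\kappa\le\frac13$, then $\Psi(H,H)=eH$.*

Take $L=\ln l$. For $\rho=L^{o(1)}$, curvature does not affect even the leading constant over matroids. For $\rho=L/\ln L$, each price alone is about $L/\ln L$, but the threshold is about $L/\ln\ln L$. This exceeds their sum by an unbounded factor and is far below their product. For $L\ll\rho\le L^b$, Theorems 2(1) and 6 determine even the second-order term $L/2$.

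*Proof.* We use $e^{2y}-1\le2y/(1-y)$ for $0\le y<1$, and the fact that $\Lambda(\theta)/\theta$ is non-decreasing.

**Part 1.** Letting $\mu\to\infty$ gives $\Lambda(\theta)\ge\rho\theta$, which proves the lower bound. With $y=\kappa s_\mu$, we have $\mu(e^{2y}-1)\le2\kappa\mu s_\mu/(1-y)=2\kappa\rho$. Taking $\theta=2\kappa$ proves the upper bound.

**Part 2.** Put $x=L/\rho$. For the upper bound, use $\Lambda(\theta)\le\rho e^\theta$ at $\theta=\ln(x/\ln x)$.

For the lower bound, fix $\gamma\in(0,1)$, and take $\mu=1+\lfloor\gamma\rho\rfloor$ and $\theta_0=(1+\gamma)^2\ln x$. Then $s_\mu\ge1/(1+\gamma)$, so $\Lambda(\theta_0)\ge\gamma\rho(x^{1+\gamma}-1)\ge L$ for large $x$. If $\theta\le\theta_0$, then $L/\theta\ge L/\theta_0$. If $\theta>\theta_0$, then $\Lambda(\theta)/\theta\ge L/\theta_0$. Let $\gamma\to0$.

**Part 3.** Here $\kappa\to1$, so part 1 gives the upper bound. Fix $\gamma\in(0,1)$. For $\theta\le2\kappa(1+\gamma)$, the ratio in (1) is at least $\rho+L/(2+2\gamma)$.

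For larger $\theta$, choose $\mu$ with $y=\kappa s_\mu\in[\gamma/8,\gamma/4]$. This is possible because $s_1=1$, $s_{\mu+1}\ge s_\mu/2$ and $s_\mu\to0$. Then

$$\frac{\Lambda(\theta)}\theta\ge\mu s_\mu\Big(1+\frac{\theta s_\mu}2\Big)\ge\rho(1-y)\big(1+(1+\gamma)y\big)\ge\rho\Big(1+\frac{\gamma^2}{16}\Big),$$

which eventually exceeds $\rho+L$. Let $\gamma\to0$.

**Part 4.** The term $\mu=1$ gives $\Psi(H,H)\ge H\inf_\theta e^\theta/\theta=eH$. For $\mu\ge2$ we have $s_\mu\le3/(2\mu+1)$, so

$$\mu(e^{s_\mu}-1)\le\frac{6\mu}{4\mu-1}\le\frac{12}7<e-1 .$$

Thus $\Lambda(1)=e-1$, and $\theta=1$ attains $eH$. ∎

## 4. Robust-SCSC and Robust-SCSK

For Robust-SCSC we take the $g_i$ and $c_i$ to be integer-valued, and put $Q=\sum_ic_i$. Set cover with $k$ points is the case of modular $g_i$ with every $c_i=1$, so that $Q=k$.

### 4.1 Hardness of Robust-SCSC

**Theorem 9.** *Fix $\epsilon\in(0,\frac12)$, $b\ge1$ and a rational $\gamma>0$. Let $l=\lceil k^\gamma\rceil$ and $\rho\le(\ln l)^b$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Robust-SCSC has no randomized polynomial-time $(1-\epsilon)\Psi(\ln l,\ln k)$-approximation, even for set cover with $k$ points.*

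The probes that define the costs also supply the covering constraints.

*Proof.* Let $k$ be a constant power of $N$, large enough that $k,l\ge N^{16/\epsilon}$. Sample the costs of Lemma 4 with $H=(1-\epsilon)\ln k$, so that $\Gamma=(1-\epsilon)\Psi(\ln l,\ln k)$.

For each $w$, sample $\lfloor k/N\rfloor$ independent sets $S=\bigcup_aS_a$, where the $S_a$ are independent probes of $(w,a)$. Impose $|X\cap S|\ge1$ for each of them, repeating constraints to reach $k$. The transversal of a satisfying labeling meets every such set and has cost $1$.

Now let the value be at most $B^{-13}$. Fix a set $X$ with a light vertex $w$ at which $\lambda_w(X)<H$. Since $1-q\ge e^{-q-q^2}$ for $q\le\frac12$, a set sampled at $w$ misses $X$ with probability

$$\prod_a\big(1-q_{w,a}(X)\big)\ge e^{-H(1+B^{-8})}\ge k^{\epsilon-1}/e .$$

So $X$ is feasible with probability at most $\exp(-\lfloor k/N\rfloor k^{\epsilon-1}/e)\le e^{-N^3}$.

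By a union bound, with probability $1-o(1)$ every feasible $X$ has $\lambda_w(X)\ge H$ at all its light vertices. By parts 2 and 3 of Lemma 4, with probability $1-o(1)$ no feasible $X$ has $F(X)<\Gamma+1$. Infeasibility is easy to detect, so a $\Gamma$-approximation distinguishes the two cases. ∎

### 4.2 Greedy Algorithm

**Theorem 10.** *Robust-SCSC has a deterministic $(\Psi(\ln l,1+\ln Q)+\epsilon)$-approximation, running in time polynomial in the input and $1/\epsilon$.*

By Theorem 8(1), for $\kappa>0$ the ratio is at most $\rho(1+\ln Q)+(\ln l)/(2\kappa)+\epsilon$. The logarithm is of the total demand $Q$, whereas Iyer's bounds use the largest singleton coverage, which can be smaller.

*Proof.* Let $g=\sum_i\min\{g_i,c_i\}$. This function is monotone submodular, and $X$ is feasible exactly when $g(X)=Q$. Fix $t$, and define

$$P(X)=\ln\sum_i\exp\Big(t\sum_{j\in X}f_i(j)\Big).$$

Start from $X=\emptyset$. While $g(X)<Q$, add an element $j$ with $g(j\mid X)>0$ that minimizes $P(j\mid X)/g(j\mid X)$.

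At any step, let $y$ be the probability vector with $y_i$ proportional to $\exp(t\sum_{j\in X}f_i(j))$. For $j\notin X$,

$$P(j\mid X)=\ln\Big(1+\sum_iy_ia_{ij}\Big)\le\sum_iy_ia_{ij}.$$

So the gains $P(j\mid X)$ over $j\in X^*\setminus X$ sum to at most $D_t$. By submodularity, the gains $g(j\mid X)$ over the same elements sum to at least $Q-g(X)$. The chosen element therefore satisfies

$$P(j\mid X)\le D_t\,\frac{g(j\mid X)}{Q-g(X)}.\tag{7}$$

Over the whole run, the fractions in (7) sum to at most $\sum_{m=1}^Q1/m\le1+\ln Q$. Since $P(\emptyset)=\ln l$, the final set has $tF(X)\le P(X)\le\ln l+(1+\ln Q)D_t$. Apply Lemma 7. ∎

Theorems 9 and 10, together with Theorem 8(4), give a simple special case.

**Corollary 11.** *Fix $\kappa\in[0,\frac13]$. Min-max set cover with $k$ points and $k$ costs of curvature at most $\kappa$ can be approximated within $e\ln k+O(1)$. It cannot be approximated within $(e-\epsilon)\ln k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

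The greedy also applies to Robust-SCSK, which maximizes $\min_ig_i(X)$ subject to $F(X)\le1$. Here the $g_i$ may be real-valued. Given an achievable target $c$ and $\delta\in(0,1)$, set every $c_i=c$ and stop as soon as $kc-g(X)\le\delta c$. Then $g_i(X)\ge(1-\delta)c$ for all $i$.

The last fraction in (7) is at most $1$, and the earlier ones sum to at most $\ln(k/\delta)$. Lemma 1 gives $D_t\le\Lambda(t)$. A near-optimal $t$ in (1) therefore gives $F(X)\le\Psi(\ln l,1+\ln(k/\delta))+\epsilon$.

## 5. Conclusions

Curvature and robustness multiply for paths, cuts and matchings. For matroids and covering they combine through $\Psi$, and exponentiating the singleton costs attains this threshold.

Our matching lower bounds take $l$ polynomially large in $n$ and $\rho$ polylogarithmic in $l$. For larger $\rho$ we have $\Psi(\ln l,1)=(1+o(1))\rho$. Under a cardinality constraint, this leading term already matches the single-cost oracle bound of Iyer, Jegelka and Bilmes when $n\ge\rho^3$.

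We leave open whether the cardinality threshold holds under $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and whether $Q$ in Theorem 10 can be replaced by the largest singleton coverage.
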